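# Training versus Search: The Minimax Trade-off in Monte Carlo Planning with a Learned Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an agent that, like AlphaGo Zero, uses a simulator twice. It makes $T$ calls for training before it is told the current state, and $n$ calls for search afterwards. We determine the best achievable error as a joint function of the two budgets. The model is that of Shah, Xie and Xu (2019): $A$ actions, discount $\gamma$, deterministic transitions, noisy rewards, and no regularity except that the optimal value function is Lipschitz. On every metric state space, if $A\gamma^2\ne1$, the minimax error is of order
$$\delta\,(1+n\delta^2)^{-1/\beta},\qquad \beta=\max\Big\{2,\frac{\log A}{\log(1/\gamma)}\Big\},$$
where $\delta$ is the nonparametric regression rate for $T+n$ samples. No logarithmic factor is lost, and the constants depend only on $A$ and $\gamma$.

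If $A\gamma^2<1$, combining learning with search gains only a constant factor over the better of the two. If $A\gamma^2>1$, their effects multiply: on $[0,1]^d$, over an explicit range of budgets, the error is determined by $n\,T^{(\beta-2)/(d+2)}$. The optimal method is a beam search whose beam narrows as it deepens. We also find the minimax loss of an agent that searches before every move. For stochastic transitions and turn-based games, we prove upper and lower bounds of the same form whose exponents have ratio tending to one as $A$ grows.

## 1. Introduction

Monte Carlo Tree Search (MCTS) combined with a learned value function underlies AlphaGo Zero (Silver et al. 2017) and its successors. Such a system can be improved by training it longer or by letting it search longer at each decision. In experiments on Hex, Jones (2021) found that the two can be exchanged at a fixed rate on a logarithmic scale.

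Shah, Xie and Xu (2019) analyzed both components. They bounded the bias of a depth-$H$ search, started from a value function with error $\varepsilon_0$, by $\gamma^H\varepsilon_0+O(n^{-1/2})$. They also showed that alternating search with nearest neighbor regression learns a Lipschitz value function on $[0,1]^d$ from $\widetilde O(\varepsilon^{-(d+4)})$ samples. The constant in the first bound depends on the depth and on the gaps between actions, so it does not tell us how much improvement a given budget can buy. Their lower bound comes from a problem with $\gamma=0$, in which search plays no role.

This leaves the following questions about the combined system.

- By what factor can $n$ simulations improve a given value function?
- When does combining search with learning beat each of them alone?
- How much training is a unit of search worth, if both are used optimally?

### 1.1. Our contributions

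We answer these questions with matching upper and lower bounds. Write
$$b=\frac{\log A}{\log(1/\gamma)},\qquad \beta=\max\{b,2\},$$
so that $b>2$ exactly when $A\gamma^2>1$.

**The minimax trade-off.** Theorem 2 gives the minimax error for all budgets $(T,n)$ on every metric space. The lower bound allows any adaptive use of the simulator, with unlimited memory and computation. In particular, the rate cannot be improved by also learning a policy or a model. On $[0,1]^d$ with $b>2$, the result reads as follows.

| Search budget | Minimax error |
|---|---|
| $n\le T^{2/(d+2)}$ | $T^{-1/(d+2)}$ |
| $T^{2/(d+2)}\le n\le T$ | $\big(n\,T^{(b-2)/(d+2)}\big)^{-1/b}$ |
| $n\ge T$ | $n^{-(b+d)/(b(d+2))}$ |

For $b<2$, the error is of order $\min\{T^{-1/(d+2)},n^{-1/2}\}$.

**Planning at one state.** With no training and $b>2$, estimating one value to accuracy $\varepsilon$ takes
$$\Theta\big(\varepsilon^{-b(d+2)/(b+d)}\big)$$
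calls. This exponent is strictly smaller than both the exponent $b$ of tree search and the exponent $d+2$ of regression. On a finite state space $\mathcal S$ with no smoothness assumption, the same theorem gives $\Theta(\min\{\varepsilon^{-b},|\mathcal S|^{1-2/b}\varepsilon^{-2}\})$ calls.

**Optimal improvement by search.** Theorem 1 shows that $n$ calls reduce the error $\delta$ of any value function by a factor of order $(1+n\delta^2)^{-1/\beta}$. It needs no gap condition and no smoothness. The value function need only be accurate at each fixed state, and may have large errors somewhere. This is the main difficulty in obtaining the exact rate, because a search is attracted to the leaves whose values are overestimated.

**Stochastic transitions and games.** Theorem 3 extends the law to deterministic turn-based games with an arbitrarily small loss in the exponent. For arbitrary stochastic transitions, it gives an upper bound with exponent $b+O(\log\log A)$ against a lower bound with exponent $\beta$. We do not determine the exact exponent in that case.

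**An implication.** In the middle row of the table, the curves of equal error are straight lines in $(\log T,\log n)$, with slope $-(b-2)/(d+2)$. This is the shape Jones observed, although his setting differs from ours. It also follows that serving $P\le\varepsilon^{-d}$ states to accuracy $\varepsilon$ requires a total budget $T+Pn$ of order $(P\varepsilon^{-b})^{(d+2)/(d+b)}$. An even split between training and search attains this order.

### 1.2. Related work

Planning at a single state without function approximation goes back to Kearns, Mansour and Ng (2002). The closest result to ours is that of Bubeck and Munos (2010). They found the threshold $A\gamma^2=1$ and showed that $n^{-1/\beta}$ is the minimax rate of open-loop planning, up to logarithms. This corresponds to $\delta=1$ in our formula, and our lower bound builds on the hidden-path constructions of these two papers. Grill, Valko and Munos (2016) and Bartlett et al. (2019) give bounds that adapt to the number of near-optimal branches, whereas we treat the worst case. The preprint arXiv:2612.32437 finds minimax exponents for single-state planning with known Lipschitz rewards and regular transitions.

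At the other end, the exponent $d+2$ is familiar from regression (Stone 1982). It appears in the lower bound of Shah and Xie (2018) and in upper bounds for Lipschitz models; see Maran et al. (2024) and the references there. We do not regard this endpoint as new. Our training method is fitted value iteration with an averager (Gordon 1995). Jiang, Ekwedike and Liu (2018) and Shah, Xie and Xu (2019) give upper bounds for methods that alternate search and regression. We know of no earlier minimax characterization in both budgets.

Our search borrows geometric elimination from median elimination (Even-Dar, Mannor and Mansour 2006). Cazenave (2015) applied a related halving scheme to trees. Here the errors of the value function persist under resampling, so we also deepen the surviving paths. We avoid upper confidence tree policies, whose cost can be doubly exponential in the depth even with a polynomial bonus (Orseau and Munos 2024). For stochastic transitions we use the multilevel fixed-point idea of Beck, Jentzen, Kleinberg and Kruse (2023), started from the learned value function.

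### 1.3. Organization

Section 2 defines the problem. Section 3 presents the search method, and Section 4 combines it with training and states the main theorem. Section 5 treats stochastic transitions and games. Sections 6–8 contain the proofs, and the appendix covers smoother value functions.

## 2. Setup and Problem Statement

### 2.1. Formal Setup

The states form a known metric space $(\mathcal S,\mathrm{dist})$. There are $A\ge2$ actions, and $\gamma\in(0,1)$. Action $a$ at state $x$ gives a random reward in $[-1,1]$ with mean $r(x,a)$, and leads deterministically to the state $x\circ a$. The optimal value function is the unique bounded solution of
$$V^*(x)=\max_aQ^*(x,a),\qquad Q^*(x,a)=r(x,a)+\gamma V^*(x\circ a).$$
It satisfies $|V^*|\le V_{\max}:=1/(1-\gamma)$. The gap of an action is $\Delta(x,a)=V^*(x)-Q^*(x,a)$.

**Assumption 1.** $|V^*(x)-V^*(x')|\le\mathrm{dist}(x,x')$ for all $x,x'$.

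Other Lipschitz constants can be absorbed into the metric. The rewards and transitions may be discontinuous.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $A$ and $\gamma$ and may change between occurrences. The symbol $\asymp$ denotes equality up to such constants.

### 2.2. Training and Search Budgets

A *call* at a pair $(x,a)$ returns the next state and an independent reward sample. A $(T,n)$-algorithm first makes at most $T$ calls. It then receives a test state $x$, makes at most $n$ further calls, and returns a number $\hat v$ and an action $\hat a$. In both phases, calls may be made adaptively at any states. The minimax error is
$$\mathcal E(T,n)=\inf_{\text{algorithms}}\ \sup_{\text{MDPs},\,x}\ \mathbb E\,|\hat v-V^*(x)|,$$
where the supremum is over Markov decision processes (MDPs) satisfying Assumption 1.

The algorithm can also *play*. It trains once, and then repeats the test phase with $n$ new calls at every state it visits. The minimax playing loss is
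$$\mathcal L(T,n)=\inf_{\text{algorithms}}\ \sup_{\text{MDPs},\,x_0}\Big(V^*(x_0)-\mathbb E\sum_{t\ge0}\gamma^tr(x_t,a_t)\Big).$$
By telescoping, the quantity in parentheses equals $\mathbb E\sum_t\gamma^t\Delta(x_t,a_t)$.

### 2.3. The Regression Rate

Let $M(\delta)\in\{1,2,\dots,\infty\}$ be the supremum of the sizes of subsets of $\mathcal S$ whose pairwise distances exceed $\delta$. For $m>0$, define
$$\delta(m)=\inf\{\delta\in(0,1]:M(\delta)\le m\delta^2\},$$
with $\inf\emptyset=1$. On $[0,1]^d$, this is of order $m^{-1/(d+2)}$ for $m\ge1$, with constants depending on $d$. The definition and the monotonicity of $M$ give
$$\delta(m/\lambda)\le\sqrt\lambda\,\delta(m)\quad(\lambda\ge1),\qquad M\big(\delta(m)/2\big)>m\,\delta(m)^2/4.\tag{1}$$

## 3. Tree Search with a Learned Value Function

An *evaluator* is a random function $\hat V:\mathcal S\to[-V_{\max},V_{\max}]$. For a given $q\ge2$, we call it *$\delta$-accurate* if
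$$\sup_x\|\hat V(x)-V^*(x)\|_q\le\delta,\qquad\text{where }\|Z\|_q=(\mathbb E|Z|^q)^{1/q}.$$
The supremum is outside the expectation. We may assume $\delta\le V_{\max}$, since the zero function has that accuracy.

Fix the test state $x$. A *path* is a finite action sequence $u$, and $x\circ u$ is the state it reaches. We identify the edges of the search tree at depth $t$ with the paths of length $t$. Distinct paths are kept distinct even if they reach the same state. Let $Q(u)$ be the mean discounted reward along $u$ plus $\gamma^{|u|}V^*(x\circ u)$. For every $t$, we have $\max_{|u|=t}Q(u)=V^*(x)$.

### 3.1. Algorithm

Both procedures below take an evaluator, its accuracy $\delta$, and a depth $h\ge2$.

**Algorithm 1 (narrowing beam search, used when $A\gamma^2>1$).** Fix $\theta$ with $\max\{\gamma,1/(\gamma\sqrt A)\}<\theta<1$. Let $\mathcal C_0$ consist of all $A^h$ paths of length $h$. For $j=0,\dots,h-2$, put $g=h-j$ and do the following.

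1. For each depth-$t$ edge on a path of $\mathcal C_j$, estimate the mean reward by averaging
$$m_{j,t}=\Big\lceil\delta^{-2}(j+1)^{-2}A^{h-\min\{t,g\}}\theta^{2|t-g|}\Big\rceil$$
new samples. Edges are processed in order of depth.
2. Give each $u\in\mathcal C_j$ a *score*, equal to its estimated discounted reward plus $\gamma^{h+j}\hat V(x\circ u)$.
3. Let $\mathcal B_j$ consist of the $A^{h-j-2}$ paths with the highest scores. Let $\mathcal C_{j+1}$ consist of all their extensions by one action.

Return the score and the first action of the single path in $\mathcal B_{h-2}$.

Thus $\mathcal C_j$ contains $A^{h-j}$ paths of length $h+j$. Each round selects more strongly for evaluator errors, but it also discounts them by another factor $\gamma$.

**Algorithm 2 (full-width search, used otherwise).** For a constant $\theta\in(0,1)$, sample each edge at depth $t\le h$ exactly $\lceil\delta^{-2}A^{h-t}\theta^{2t}\rceil$ times. Evaluate the leaves by $\hat V$ and perform backward induction with the sample means. Return the resulting value and best action at the root.

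### 3.2. Analysis

**Theorem 1.** *Let $A\gamma^2\ne1$. There is $q=q(A,\gamma)\ge2$ with $\gamma A^{2/q}<1$ for which the following holds in every deterministic MDP, with or without Assumption 1. Given a $\delta$-accurate evaluator, a state $x$ and a budget $n>0$, a search with at most $n$ calls returns $\hat v$ and $\hat a$ such that*
$$\|\hat v-V^*(x)\|_q\le C\delta(1+n\delta^2)^{-1/\beta},\qquad \|\Delta(x,\hat a)\|_q\le Cn^{-1/2}(1+n\delta^2)^{1/2-1/\beta}.$$

The quantity $n\delta^2$ is the number of edges whose rewards can be measured as accurately as the evaluator knows the values. A tree with that many leaves has a depth $h$ for which $\gamma^h\approx(n\delta^2)^{-1/b}$.

## 4. Reinforcement Learning through Search with Supervised Learning

### 4.1. Supervised Learning

Fix $q\ge2$ with $\bar\gamma:=\gamma A^{1/q}<1$, and a resolution $\delta\le1$ with $M(\delta)<\infty$. Choose a maximal set of states with pairwise distances exceeding $\delta$. Let $\pi(x)$ be a nearest neighbor of $x$ in this set, so that $\mathrm{dist}(x,\pi(x))\le\delta$.

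**Algorithm 3 (training).** Put $V_0=0$ and $I=\lceil\log\delta/\log\bar\gamma\rceil$. In iteration $\ell=1,\dots,I$, make $m_\ell=\lceil\delta^{-2}\bar\gamma^{I-\ell}\rceil$ new calls for each chosen state and each action. Set
$$V_\ell(x)=\max_a\frac1{m_\ell}\sum_{i=1}^{m_\ell}\big(R_i+\gamma V_{\ell-1}(X_i')\big),$$
where $(R_i,X_i')$ are the results of the calls at $(\pi(x),a)$. Return $V_I$.

**Lemma 1.** *Under Assumption 1, for every budget $m>0$, either the zero function or Algorithm 3 at a suitable resolution gives a $C\delta(m)$-accurate evaluator using at most $m$ calls. Here $C$ may also depend on $q$.*

The complete method trains an evaluator and then searches with it. If $T<n/2$, it builds the evaluator from half of its test budget instead.

### 4.2. Finite-Sample Analysis

For $\alpha>0$, write
$$\Phi_\alpha(T,n)=\delta\,(1+n\delta^2)^{-1/\alpha},\qquad\text{where }\delta=\delta(T+n).$$
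Our main result is the following.

**Theorem 2.** *Let $A\gamma^2\ne1$. For every metric space $\mathcal S$ and all integers $T,n\ge0$ with $T+n\ge1$,*
$$\mathcal E(T,n)\asymp\Phi_\beta(T,n).$$
*If $\mathcal S$ is infinite and $n\ge1$, then also*
$$\mathcal L(T,n)\asymp n^{-1/2}\big(1+n\,\delta(T+n)^2\big)^{1/2-1/\beta}.$$
*The constants depend only on $A$ and $\gamma$.*

The two rates agree when $n\delta^2\ge1$. For smaller $n$, values can still be read from the evaluator, but no amount of training reduces the playing loss below order $n^{-1/2}$. The reason is that a Lipschitz value function does not make the optimal action predictable from nearby states.

### 4.3. Minimax Lower Bound

The lower bounds hold in a stronger form than Theorem 2 requires.

**Proposition 1.** *The lower bounds of Theorem 2 hold for all $A$ and $\gamma$. They hold even if the transitions are known and the test state is drawn from a suitable known distribution, independently of the MDP. When $A\gamma^2=1$, they hold with an extra factor $\log(2+n\,\delta(T+n)^2)$.*

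In particular, the formula of Theorem 2 is false at $A\gamma^2=1$, so that case must be excluded.

## 5. Stochastic Transitions and Games

In a *turn-based game*, each state is assigned to a maximizing or a minimizing player. The assignment is known and arbitrary. At the minimizer's states, the maximum over actions becomes a minimum, in the Bellman equation and in the algorithms. With *stochastic transitions*, a call returns a next state $X'$ drawn from an arbitrary Borel kernel, and $Q^*(x,a)=r(x,a)+\gamma\,\mathbb EV^*(X')$.

### 5.1. Algorithm

Choose $q\ge2$ large enough that
$$\theta:=A^{1/q}(\gamma+q^{-1/2})<1.$$
Given a $\delta$-accurate evaluator, put
$$K=64q^2,\qquad N_j=\lceil4KV_{\max}^2\delta^{-2}\theta^{-2j}\rceil,\qquad k_l=\lceil Kl^4\theta^{-2l}\rceil.$$

**Algorithm 4 (multilevel search).** Let $U_0(x)=\hat V(x)$. For $j\ge1$, let
$$U_j(x)=\max_a\Big\{\operatorname{avg}_{N_j}\big[R+\gamma\hat V(X')\big]+\gamma\sum_{l=1}^{j-1}\operatorname{avg}_{k_l}\big[U_{j-l}(X')-U_{j-l-1}(X')\big]\Big\}.$$
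Here $\operatorname{avg}_k$ is the average of $k$ copies. Each copy uses a new call $(R,X')$ at $(x,a)$ and new recursive evaluations.

### 5.2. Analysis

**Theorem 3.** *Define $\mathcal E(T,n)$ over each of the following classes, under Assumption 1.*

*(a) For deterministic turn-based games and every $\beta'>\beta$,*
$$c\,\Phi_\beta(T,n)\le\mathcal E(T,n)\le C_{\beta'}\,\Phi_{\beta'}(T,n).$$

*(b) For stochastic MDPs and stochastic turn-based games, there is a finite $\beta^+=\beta^+(A,\gamma)$ such that*
$$c\,\Phi_\beta(T,n)\le\mathcal E(T,n)\le C\,\Phi_{\beta^+}(T,n).$$
*For fixed $\gamma$ and $A\to\infty$, one can take $\beta^+=b+O(\log\log A)$.*

Part (a) includes the case $A\gamma^2=1$.

## 6. Analysis of Search and Proof of Theorem 1

### 6.1. Preliminary

Let $(Z_u)_{u\in\mathcal U}$ be finitely many random variables with $\|Z_u\|_q\le\sigma$. Let $\mathcal C\subseteq\mathcal U$ be a random set of fixed size, which may depend on them arbitrarily. Then
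$$\Big\|\frac1{|\mathcal C|}\sum_{u\in\mathcal C}|Z_u|\Big\|_q\le\Big(\frac{|\mathcal U|}{|\mathcal C|}\Big)^{1/q}\sigma.\tag{2}$$
Indeed, by Jensen's inequality the $q$th power of the average is at most $|\mathcal C|^{-1}\sum_{u\in\mathcal U}|Z_u|^q$. The case $|\mathcal C|=1$ bounds $\max_u|Z_u|$.

We also use the inequality $\|\sum_iZ_i\|_q^2\le(q-1)\sum_i\|Z_i\|_q^2$ for martingale differences and $q\ge2$ (Rio 2009). If $Z_1,\dots,Z_m$ are conditionally i.i.d. and centered given some $\sigma$-field, it implies
$$\Big\|\frac1m\sum_{i=1}^mZ_i\Big\|_q\le\sqrt{q/m}\,\|Z_1\|_q.\tag{3}$$

### 6.2. Analyzing the Narrowing Beam

**Lemma 2.** *Let $A\gamma^2>1$ and $\gamma A^{2/q}<1$. Algorithm 1 makes at most $CA^h\delta^{-2}$ calls. Both $\|\hat v-V^*(x)\|_q$ and $\|\Delta(x,\hat a)\|_q$ are at most $C\gamma^h\delta$, where $C$ may depend on $q$.*

*Proof.* **Counting the calls.** Round $j$ has at most $A^{\min\{t,g\}}$ edges at depth $t$, and hence at most $(2+2j)A^{h-j}$ edges in all. Its cost is at most
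$$\delta^{-2}A^h(j+1)^{-2}\sum_t\theta^{2|t-g|}+(2+2j)A^{h-j}.$$
Since $\delta\le V_{\max}$, the sum over $j$ is at most $CA^h\delta^{-2}$.

**Bounding the score errors.** For the analysis, draw the round-$j$ samples on every edge of depth at most $h+j$, whether or not the algorithm uses it. Every path $u$ of length $h+j$ then has a score $Q(u)+Z_j(u)$, where
$$Z_j(u)=Y_j(u)+\gamma^{h+j}(\hat V-V^*)(x\circ u)$$
and $Y_j(u)$ is the sampling error. By (3),
$$\|Y_j(u)\|_q\le C\delta(j+1)A^{-h/2}\sum_t\gamma^tA^{\min\{t,g\}/2}\theta^{-|t-g|}.$$
The term $t=g$ of the sum equals $(\gamma\sqrt A)^g$. The terms decrease with ratio $1/(\theta\gamma\sqrt A)<1$ as $t$ moves below $g$, and with ratio $\gamma/\theta<1$ as it moves above. Therefore
$$\|Y_j(u)\|_q\le\sigma_j:=C\gamma^h\delta\,(j+1)(\gamma\sqrt A)^{-j}.$$

Let $D_j$ be the average of $|Z_j(u)|$ over $u\in\mathcal C_j$. The round-$j$ samples are independent of $\mathcal C_j$, so they contribute at most $\sigma_j$ to $\|D_j\|_q$. The evaluator is not independent of $\mathcal C_j$. However, $\mathcal C_j$ contains a fraction $A^{-2j}$ of all paths of length $h+j$, so (2) applies and gives
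$$\|D_j\|_q\le\sigma_j+\gamma^h\delta\,(\gamma A^{2/q})^j.$$

Fix an optimal infinite path, and let $u_j^*$ be its prefix of length $h+j$. This prefix is deterministic, so $\|Z_j(u_j^*)\|_q\le\sigma_j+\gamma^{h+j}\delta$. All these bounds are summable in $j$. Consequently,
$$\Xi:=\sum_{j=0}^{h-2}\big(|Z_j(u_j^*)|+4A^2D_j\big)\qquad\text{satisfies}\qquad\|\Xi\|_q\le C\gamma^h\delta.\tag{4}$$

**Following the cutoff.** The best surviving path depends on the evaluator, and (4) does not control its individual error. We therefore follow the cutoff $\tau_j$, defined as the lowest round-$j$ score in $\mathcal B_j$.

Let $j\le h-3$. For $u\in\mathcal B_j$, let $u^+$ be its extension by an optimal action, so that $Q(u^+)=Q(u)$. The paths $u^+$ are distinct members of $\mathcal C_{j+1}$. Since $|\mathcal B_{j+1}|=|\mathcal B_j|/A$, at least half of them are discarded in round $j+1$. Whenever $u^+$ is discarded,
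$$\tau_j\le Q(u)+Z_j(u),\qquad \tau_{j+1}\ge Q(u)+Z_{j+1}(u^+).$$
Subtracting and averaging over these $u$ gives
$$\tau_j-\tau_{j+1}\le\frac2{|\mathcal B_j|}\big(|\mathcal C_j|D_j+|\mathcal C_{j+1}|D_{j+1}\big)=2A^2D_j+2AD_{j+1}.\tag{5}$$

Let $j^*$ be the first round in which $u_j^*\notin\mathcal B_j$, or $h-2$ if there is no such round. In the first case, $u_{j^*}^*$ is a discarded member of $\mathcal C_{j^*}$. In the second, it is the only member of $\mathcal B_{j^*}$. In either case,
$$\tau_{j^*}\ge V^*(x)-|Z_{j^*}(u_{j^*}^*)|.$$
Applying (5) from round $j^*$ onward yields $\hat v=\tau_{h-2}\ge V^*(x)-\Xi$.

Finally, $\mathcal C_{h-2}$ has $A^2$ members. Hence the returned path $\hat u$ satisfies
$$\hat v\le Q(\hat u)+A^2D_{h-2}\le Q(\hat u)+\Xi.$$
Since $Q(\hat u)\le Q^*(x,\hat a)\le V^*(x)$, we obtain $|\hat v-V^*(x)|\le\Xi$ and $\Delta(x,\hat a)\le2\Xi$. The lemma follows from (4). $\square$

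### 6.3. Analyzing Full-Width Search

**Lemma 3.** *Put $\omega=\gamma A^{1/2+1/q}/\theta$. In a deterministic turn-based game, Algorithm 2 makes at most $CA^h\delta^{-2}$ calls, and*
$$\|\hat v-V^*(x)\|_q\le C\delta A^{-h/2}\sum_{t=1}^h\omega^t.$$
*In an MDP, the same bound holds for $\|\Delta(x,\hat a)\|_q$. Here $C$ may depend on $q$ and $\theta$.*

*Proof.* The number of calls is at most $\sum_{t\le h}(\delta^{-2}A^h\theta^{2t}+A^t)\le CA^h\delta^{-2}$.

Let $\xi_t$ be the largest absolute error among the reward estimates at depth $t$. Maxima and minima are nonexpansive. So each estimated action value at the root has error at most
$$\sum_{t=1}^h\gamma^{t-1}\xi_t+\gamma^h\max_{|u|=h}|(\hat V-V^*)(x\circ u)|.$$
This also bounds $|\hat v-V^*(x)|$ and, in an MDP, $\Delta(x,\hat a)/2$. By (2) and (3),
$$\|\xi_t\|_q\le C\delta A^{t/q}A^{(t-h)/2}\theta^{-t}.$$
By (2), the leaf term has norm at most $\delta(\gamma A^{1/q})^h\le\delta A^{-h/2}\omega^h$. Adding these bounds proves the claim. $\square$

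### 6.4. Completing Proof of Theorem 1

If $A\gamma^2>1$, use Lemma 2 and the identity $\gamma^h=A^{-h/b}$. If $A\gamma^2<1$, use Lemma 3 with $q$ large and $\theta$ close to one, so that $\omega<1$ and $\gamma A^{2/q}<1$. In both cases, for some constant $C_0$, a search of depth $h$ costs at most $C_0A^h\delta^{-2}$ calls and has both errors at most $C\delta A^{-h/\beta}$.

Suppose $n\delta^2\ge C_0A^2$, and take the largest $h$ with $C_0A^h\delta^{-2}\le n$. Then $A^h\asymp1+n\delta^2$, and both claims follow.

Otherwise, return $\hat v=\hat V(x)$. To choose the action, put $\delta'=A\sqrt{C_0/n}>\delta$. If $\delta'\le V_{\max}$, search with $h=2$ and accuracy parameter $\delta'$. If $\delta'>V_{\max}$, return any action. In both cases the gap has norm at most $C\delta'\le Cn^{-1/2}$. $\square$

## 7. Proof of Theorem 2

### 7.1. Proof of Lemma 1

The following argument also applies to stochastic transitions and games. By induction, $|V_\ell|\le V_{\max}$. Let $e_\ell=\sup_x\|V_\ell(x)-V^*(x)\|_q$.

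The samples of iteration $\ell$ are independent of $V_{\ell-1}$. Replacing $V_{\ell-1}$ by $V^*$ in one of the sample averages therefore changes it by at most $\gamma e_{\ell-1}$ in norm. By (3), the resulting average is within $Cm_\ell^{-1/2}$ of $Q^*(\pi(x),a)$ in norm. Using (2) for the $A$ actions, and Assumption 1 to pass from $\pi(x)$ to $x$, we get
$$e_\ell\le\delta+A^{1/q}\big(\gamma e_{\ell-1}+Cm_\ell^{-1/2}\big).\tag{6}$$
Thus
$$e_I\le\bar\gamma^IV_{\max}+C\delta\sum_{\ell=1}^I\bar\gamma^{(I-\ell)/2}\le C\delta.$$
The number of calls is at most $AM(\delta)(I+C\delta^{-2})\le C_1M(\delta)\delta^{-2}$, for a constant $C_1\ge1$.

Given the budget $m$, take $\delta=2\delta(m/C_1)$. By (1), this is at most $2\sqrt{C_1}\,\delta(m)$. If $\delta\le1$, then $M(\delta)\le(m/C_1)\delta^2$, so the budget is respected. If $\delta>1$, the zero function has the required accuracy. $\square$

### 7.2. Establishing the Upper Bounds

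The method trains with a budget of $\max\{T,n/2\}\ge(T+n)/3$ calls and has a budget of at least $n/2$ left for search. By Lemma 1 and (1), its evaluator is $C\delta(T+n)$-accurate. Theorem 1 then gives the bound on $\mathcal E(T,n)$. When $n=0$, simply return $\hat V(x)$.

During play, the visited states depend on the evaluator. To handle this, imagine running the test phase at $x_0\circ u$ for every path $u$, and let $G_u$ be the gap of the action returned there. Each $x_0\circ u$ is deterministic, so Theorem 1 bounds $\|G_u\|_q$. Moreover, $\Delta(x_t,a_t)\le\max_{|u|=t}G_u$. By (2), the playing loss is at most
$$\sum_{t\ge0}(\gamma A^{1/q})^t\sup_u\|G_u\|_q\le C\sup_u\|G_u\|_q.$$
This gives the bound on $\mathcal L(T,n)$. It remains to prove Proposition 1.

### 7.3. A Testing Lemma

Consider a family of MDPs with common transitions and rewards in $\{-1,1\}$, whose means lie in $[-1/2,1/2]$. There are $J$ disjoint *blocks* of state–action pairs, and block $j$ has a designated test state $x_j$.

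The mean rewards on block $j$ are $r^{z_j}$, where $z_j\in\{0,1,\dots,k\}$ is its *mark*. Rewards outside the blocks do not depend on the marks. The marks are independent, and each equals $0$ with probability $1/2$ and is otherwise uniform.

Let $P_{j,i}$ be the law of the algorithm's whole transcript when the test state is $x_j$ and $z_j=i$, conditionally on the other marks.

**Lemma 4.** *Suppose that $\sum_{i=1}^k(r^i(x,a)-r^0(x,a))^2\le\rho^2$ for every pair in a block, and that*
$$\rho^2\Big(\frac T{Jk}+\frac nk\Big)\le\frac1{25}.$$
*Then the total variation distance between $P_{j,0}$ and $P_{j,i}$, averaged over $j$, over $i\ge1$ and over the other marks, is at most $1/4$.*

*Proof.* For $\pm1$ variables with means $\mu,\mu'\in[-1/2,1/2]$, the Kullback–Leibler divergence is at most $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$.

Let $T_j$ be the number of training calls in block $j$. By the chain rule, the average of $\mathrm{KL}(P_{j,0}\Vert P_{j,i})$ over $i$ and the other marks is at most
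$$\frac{4\rho^2}{3k}\big(\mathbb E[T_j\mid z_j=0]+n\big).$$
Training does not depend on the test state, so
$$\sum_j\mathbb E[T_j\mid z_j=0]\le2\sum_j\mathbb ET_j\le2T.$$
The overall average divergence is therefore at most $8/75$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{4/75}<1/4$. $\square$

We draw the test state uniformly from $x_1,\dots,x_J$ and use two consequences of the lemma.

**(i)** Suppose $V^*(x_j)$ equals $0$ when $z_j=0$ and equals $G$ otherwise. Then the expected error is at least $3G/8$. This follows by integrating $|\hat v|+|\hat v-G|\ge G$ against the common part of $P_{j,0}$ and $P_{j,i}$.

**(ii)** Suppose each action at $x_j$ has gap at least $G$ for at least half of the nonzero values of $z_j$. Then the expected gap is at least $\frac12(\frac12-\frac14)G=G/8$. The playing loss is at least the expected gap of the first move.

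### 7.4. Proof of Proposition 1

Put $m=T+n$ and $\delta=\delta(m)$. Suppose first that $m\delta^2\ge4A$.

**Step 1. A forest with hidden paths.** Let $h\ge1$ be the largest integer such that
$$k:=A^h\le\max\{A,n\delta^2/4\}.$$
Then $k\asymp1+n\delta^2$. Set
$$N=\lceil m\delta^2/4\rceil,\qquad J=\lfloor N/k\rfloor,\qquad\rho=\frac\delta{32\sqrt A}.$$
Since $k\le N$, we have $Jk\ge N/2\ge m\delta^2/8$. By the maximality of $h$, we have $n/k\le4A/\delta^2$. Hence
$$\rho^2\Big(\frac T{Jk}+\frac nk\Big)\le\frac{8+4A}{1024A}<\frac1{25}.\tag{7}$$

Take $J$ complete $A$-ary trees with nodes at depths $0,\dots,h-1$. Action $a$ at node $v$ leads to its child $v_a$. At depth $h-1$, $v_a$ is a common sink of value zero. Each tree has at most $k-1$ nodes, so there are at most $N$ nodes including the sink.

Identify the $k$ nonzero marks of a tree with its paths of length $h$. For a node $v$ at depth $t$, define the mean reward
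$$\mu_{v,a}=\begin{cases}\rho A^{-(h-1-t)/2}&\text{if }(v,a)\text{ lies on the marked path},\\0&\text{otherwise}.\end{cases}$$
Exactly $A^{h-1-t}$ marks use $(v,a)$, so the sum of $\mu_{v,a}^2$ over the nonzero marks is $\rho^2$.

Let $Q_{v,a}$ be the optimal action values in this forest, and let $w_v=\max_aQ_{v,a}$. They lie in $[0,4\rho]$, because $\sum_{i\ge0}A^{-i/2}<4$. An unmarked root has value zero. At a marked root, the first action of the marked path has value
$$G=\rho A^{-(h-1)/2}\sum_{t=0}^{h-1}(\gamma\sqrt A)^t,\tag{8}$$
and all other actions have value zero.

**Step 2. Embedding the forest.** By (1), we can assign states $x_v$ to the nodes and the sink, with pairwise distances exceeding $\delta/2$. The closed balls of radius $8\rho$ about these states are disjoint.

The value must fall continuously to zero around each node, and all $A$ actions are already in use. We therefore phase the actions out in two stages. Let $v$ be a node other than the sink, and write $y=\mathrm{dist}(x,x_v)$.

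- If $y\le4\rho$, action $a$ at $x$ leads to $x_{v_a}$. Its mean reward is $\mu_{v,1}$ for $a=1$, and $\mu_{v,a}-y$ for $a\ge2$.
- If $4\rho<y\le8\rho$, action $1$ leads to $x_{v_1}$ with mean reward $\mu_{v,1}-(y-4\rho)$. The other actions lead to the sink with mean reward zero.

At all remaining states, every action leads to the sink with mean reward zero. All rewards take values in $\{-1,1\}$.

For each node $v$ other than the sink, define on all of $\mathcal S$
$$f_v(x)=\max\Big\{0,\ Q_{v,1}-(y-4\rho)_+,\ \max_{a\ge2}Q_{v,a}-y\Big\}.$$
This function is 1-Lipschitz, vanishes for $y\ge8\rho$, and equals $w_v$ at $x_v$. Hence $f=\max_vf_v$ is 1-Lipschitz.

We check that $f$ solves the Bellman equation. For $y\le4\rho$, the first entry of the maximum is redundant because $Q_{v,1}\ge0$. For $y>4\rho$, the third entry is redundant because $Q_{v,a}\le4\rho$. In each case the remaining entries are exactly the one-step values of the actions. Outside the balls, both sides of the Bellman equation are zero. Thus $V^*=f$, and Assumption 1 holds for every choice of marks.

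**Step 3. Applying the testing lemma.** Let block $j$ consist of the pairs whose state lies in a ball of tree $j$, and let its test state be the root. Step 1 and (7) verify the hypotheses of Lemma 4. By (i) and (ii), both $\mathcal E$ and $\mathcal L$ are at least $G/8$.

Keeping only the first or only the last term of (8) gives
$$G\ge\rho\max\{k^{-1/2},k^{-1/b}\}\ge c\,\Phi_\beta(T,n).$$
If $A\gamma^2=1$, all $h$ terms of (8) are equal. This gives the extra factor $h\asymp\log(2+n\delta^2)$.

**Step 4. The remaining ranges.** Suppose $m\delta^2<4A$. Let every transition be a self-loop, and let all mean rewards equal $0$ or all equal $\rho=1/(5\sqrt m)$. The value function is constant. Lemma 4 with $J=k=1$, together with (i), gives $\mathcal E\ge c/\sqrt m\ge c\delta$. This completes the bound on $\mathcal E$.

For $\mathcal L$, Step 3 gives the claim whenever $n\delta^2\ge4A$. Otherwise the claimed rate is of order $n^{-1/2}$. Since $\mathcal S$ is infinite, we can choose $J=T+1$ distinct states $x_j$. Let every transition be a self-loop. Give actions $1$ and $2$ mean reward zero everywhere, and give any other action mean reward $-1/2$. A mark $z_j=i\in\{1,2\}$ lowers the mean reward of action $i$ at $x_j$ to $-\rho$, where $\rho=1/(5\sqrt n)$.

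Then $V^*\equiv0$ for all marks. Lemma 4 applies with $k=2$, and (ii) gives $\mathcal L\ge\rho/8$. This proves Proposition 1, and with it Theorem 2. $\square$

## 8. Proof of Theorem 3

The lower bounds follow from Proposition 1, since each class contains the deterministic MDPs. For the upper bounds, Lemma 1 and the division of the budget in Section 7.2 apply unchanged. Only the search needs to be analyzed.

### 8.1. Deterministic Games

Since $\beta'>\beta$, the number $\omega'=A^{1/2-1/\beta'}$ exceeds both $1$ and $\gamma\sqrt A$. Choose $q$ and $\theta$ in Lemma 3 so that $\omega\le\omega'$ and $\gamma A^{1/q}<1$. The error is then at most $C\delta A^{-h/\beta'}$. Choosing $h$ as in Section 6.4 proves (a).

### 8.2. Stochastic Transitions

**Bounding the error.** We show by induction on $j$ that
$$\sup_x\|U_j(x)-V^*(x)\|_q\le\delta\theta^j.\tag{9}$$
The case $j=0$ is the accuracy of the evaluator.

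Let $j\ge1$ and fix an action $a$. Given $\hat V$, the expectation of the expression in braces in Algorithm 4 telescopes to
$$r(x,a)+\gamma\,\mathbb E\big[U_{j-1}(X')\mid\hat V\big].$$
By the induction hypothesis and Jensen's inequality, this is within $\gamma\delta\theta^{j-1}$ of $Q^*(x,a)$ in norm.

The copies in each average are conditionally i.i.d. given $\hat V$. After conditional centering, a copy in the first average has norm at most $2V_{\max}$. A copy of the $l$th difference has norm at most $2\delta\theta^{j-l-1}$ by (9), and at most twice that after centering. By (3), the total fluctuation has norm at most
$$\sqrt{q/K}\;\delta\theta^{j-1}\Big(1+4\sum_{l\ge1}l^{-2}\Big)\le8\sqrt{q/K}\;\delta\theta^{j-1}=q^{-1/2}\delta\theta^{j-1}.$$
By (2), taking a maximum or minimum over actions costs a factor $A^{1/q}$. The definition of $\theta$ now gives (9).

**Counting the calls.** The cost $c_j$ of computing $U_j$ satisfies $c_0=0$ and
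$$c_j\le AN_j+A\sum_{l=1}^{j-1}k_l\,(1+c_{j-l}+c_{j-l-1}).$$
Put $D=V_{\max}^2\delta^{-2}\ge1$ and $\lambda=20AK\theta^{-2}$. We claim that $c_j\le D\lambda^j$. The first term is at most $5AKD\theta^{-2j}\le D\lambda^j/4$. By induction, the second is at most
$$6AKD\lambda^j\sum_{l\ge1}l^4(20AK)^{-l}\le D\lambda^j/2,$$
where we used $20AK\ge10^4$. This proves the claim.

Take the largest $j$ with $D\lambda^j\le n$, or $j=0$ if there is none. By (9), the error is at most $C\delta(1+n\delta^2)^{-1/\beta^+}$, where
$$\beta^+=\frac{\log\lambda}{\log(1/\theta)}=2+\frac{\log(1280Aq^2)}{\log(1/\theta)}.$$
For large $A$, choose $q=(\log A)^2$. Then $\log(1/\theta)=\log(1/\gamma)-O(1/\log A)$, and so $\beta^+=b+O(\log\log A)$. $\square$

## 9. Conclusion

We have determined how training and search combine in deterministic MDPs with a Lipschitz optimal value function. Training supplies the regression accuracy $\delta$, and search multiplies it by $(1+n\delta^2)^{-1/\beta}$. For $A\gamma^2\ne1$, no other use of the two budgets improves on this by more than a constant. Learning a value function and then searching with it is therefore a minimax optimal design in this model.

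Several questions remain open. At $A\gamma^2=1$, we know the exponent and that a logarithmic correction is necessary, but not its exact order. We do not know the exact exponent for stochastic transitions, or for games with strictly alternating moves, where pruning may reduce it. Our constants are not optimized as $\gamma\to1$. Finally, we have placed no limit on the memory carried from training to search, and it would be valuable to find the trade-off with memory as a third resource.

## References

Bartlett P, Gabillon V, Healey J, Valko M (2019) Scale-free adaptive planning for deterministic dynamics and discounted rewards. *ICML*.

Beck C, Jentzen A, Kleinberg K, Kruse T (2023) Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. Preprint.

Bubeck S, Munos R (2010) Open loop optimistic planning. *COLT*.

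Cazenave T (2015) Sequential halving applied to trees. *IEEE Trans. Comput. Intell. AI Games* 7(1).

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7.

Gordon GJ (1995) Stable function approximation in dynamic programming. *ICML*.

Grill JB, Valko M, Munos R (2016) Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*.

Jiang DR, Ekwedike E, Liu H (2018) Feedback-based tree search for reinforcement learning. *ICML*.

Jones AL (2021) Scaling scaling laws with board games. arXiv:2104.03113.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.

Maran D, Metelli AM, Papini M, Restelli M (2024) Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. *COLT*.

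Orseau L, Munos R (2024) Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.

Rio E (2009) Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22.

Shah D, Xie Q (2018) Q-learning with nearest neighbors. *NeurIPS*.

Shah D, Xie Q, Xu Z (2019) Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213.

Silver D, et al. (2017) Mastering the game of Go without human knowledge. *Nature* 550.

Stone CJ (1982) Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

*When does noise make optimal planning easier?* (2026) arXiv:2612.32437.

## Appendix A. Smoother Value Functions

**Proposition 2.** *Let $\mathcal S=[0,1]^d$ and $s>1$. Replace Assumption 1 by the condition that $V^*$ lies in the unit Hölder ball of order $s$. Then Theorem 2 holds with $\delta(m)=m^{-s/(2s+d)}$, and with constants that also depend on $d$ and $s$.*

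*Proof.* **Upper bound.** Only the training method changes. Piecewise tensor-product Lagrange interpolation of degree $\lceil s\rceil-1$, on a regular grid with $O(\delta^{-d/s})$ nodes, approximates every function in the ball within $\delta$. At each state, the absolute values of its weights sum to at most a constant $\Lambda(d,s)$.

Choose an integer $p$ with $\bar\gamma:=\Lambda(\gamma A^{1/q})^p<1$. Treat sequences of $p$ actions as single actions. This leaves $V^*$ unchanged, and one call in the new MDP costs $p$ original calls.

Run Algorithm 3 in the new MDP with this value of $\bar\gamma$. Use the interpolant in place of nearest neighbors, and clip it to $[-V_{\max},V_{\max}]$. By Minkowski's inequality, (6) becomes
$$e_\ell\le\delta+\bar\gamma e_{\ell-1}+Cm_\ell^{-1/2}.$$
As before, we obtain a $C\delta$-accurate evaluator from $O(\delta^{-2-d/s})$ calls. Section 7.2 then applies.

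**Lower bound.** Let $\psi$ be a smooth function with values in $[0,1]$, supported in the interior of the unit cube and equal to one at its center. Since $m\delta^2=\delta^{-d/s}$, the state space contains $N$ disjoint cubes of side $c\delta^{1/s}$. Assign one to each node of the forest in Section 7.4, and let $\psi_v$ be the rescaled copy of $\psi$ on the cube of $v$.

Within the cube of $v$, action $a$ has mean reward $\mu_{v,a}\psi_v(x)$. It translates the state to the cube of $v_a$, or leads to the sink from the last level. All other states lead to the sink with mean reward zero. Then $V^*=\sum_vw_v\psi_v$, which lies in the unit Hölder ball if $\rho$ is a sufficiently small constant multiple of $\delta$.

Step 3 now applies with the centers of the root cubes as test states. Step 4 applies after reducing $\rho$ by a constant factor. $\square$
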